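\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\es}{\varepsilon_*}

\title{Minimax Regret for Dynamic Risk Measures That Are Lipschitz Only in the Supremum Distance}
\author{Claude}
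\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Luo obtained $\sqrt K$ regret over $K$ episodes for dynamic risk measures that are Lipschitz in both the supremum distance and the Wasserstein distance. Their algorithms do not use the second condition, and static risk measures do not need it. We ask what happens when it is removed. The horizon $H$ then enters the exponent of $K$. With $S$ states, $A$ actions and Lipschitz constant $L\ge 11H$, the minimax regret for large $K$ is $L\min\{S,H\}(SA)^{1/H}K^{1-1/H}$, up to a universal constant and the $H$-th root of a squared logarithm. A constant sub-optimality gap improves the exponent only to $1-1/(H-2)$. We also find the exact exponent when the Wasserstein distance of order one is replaced by that of order $p$. The rate $\sqrt K$ survives if and only if $p\le2$.
\end{abstract}

\section{Introduction}
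In risk-sensitive reinforcement learning (RSRL), an agent ranks uncertain outcomes by a risk measure rather than by their mean. A \emph{static} objective applies the risk measure once, to the total reward. A \emph{dynamic risk measure} (DRM) applies one at every stage, to the value of the next state, and so retains a Bellman equation \citep{rus10}.

\citet{ll23} gave regret bounds for DRMs in episodic Markov decision processes (MDPs) without assuming concavity or any particular formula. They require each one-step risk measure to be Lipschitz in two distances between distribution functions. The supremum distance controls the error of estimation. The Wasserstein distance controls how an error passes from one stage to the previous one. The Wasserstein condition is the stronger of the two, yet its constant appears in neither of their algorithms. Moreover, the supremum condition alone gives $\tilde{\mathcal O}(\sqrt K)$ regret for static objectives \citep{chen24}. It is therefore natural to ask whether the Wasserstein condition is only a device of the proof.

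It is not, and we determine the cost of removing it. The mechanism can be seen in the risk measure
\begin{equation}\label{eq:B}
B_\lambda(X)\triangleq\sup\big\{v:\ \bP(X\le v-t)\le e^{-t/\lambda}\ \text{for all }t\ge0\big\}
=\inf_{x\in\bR}\{x-\lambda\log F_X(x)\}.
\end{equation}
Up to sign, this is the Loss VaR of \citet{bbm20} with an exponential benchmark. It is Lipschitz in the supremum distance on bounded intervals. A prize $\epsilon$ won with probability about $\epsilon/\lambda$ has $B_\lambda$-value $\epsilon$. Hence a decision worth $\epsilon$ keeps its full value behind $H-2$ such lotteries, although it is reached with probability of order $\epsilon^{H-2}$. Learning the decision takes $\epsilon^{-2}$ visits, and therefore $\epsilon^{-H}$ episodes.

Two difficulties arise in turning this example into a tight result. First, there is no longer a linear recursion for the expected value gap. We follow instead the event that the value gap exceeds a threshold, and we choose the thresholds at random to obtain the right dependence on $S$. Second, a plain chain of lotteries is not the hardest instance. We replace it by a ladder of values on which all the constraints in \eqref{eq:B} bind at once. This gains a factor $\min\{S,H\}$.

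Our contributions are the following.

\textbf{1.} Under the supremum condition alone, we determine the minimax regret jointly in $L,S,A,H$ and $K$. The upper and lower bounds differ by a universal constant times $\log^{2/H}(2SAHK)$.

\textbf{2.} We determine the minimax regret over MDPs with a given minimum gap. Its order in $K$ is $K^{1-1/(H-2)}$, so for $H\ge4$ no logarithmic bound in terms of the gap exists.

\textbf{3.} If the risk measures are also Lipschitz in the Wasserstein distance of order $p\ge2$, we show that the minimax rate is $K^{1-1/\gamma}$ with $\gamma=p-(p-2)(1-1/p)^{H-2}$. One algorithm, which knows neither $p$ nor the gap, attains all these rates.

\subsection{Related Work}
\paragraph{Static risk measures.}
\citet{huang21} use Lipschitz continuity in the supremum distance for off-policy risk assessment. Regret of order $\sqrt K$ is known for static spectral risk measures \citep{bastani22} and for all static risk measures that are Lipschitz in that distance \citep{chen24}. \citet{azk26} consider static quantile objectives. Our lower bound shows that the guarantee of \citet{chen24} has no dynamic counterpart.

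\paragraph{Dynamic risk measures.}
\citet{du23} treat iterated conditional value at risk (CVaR), and \citet{xu23} treat recursive optimized certainty equivalents (OCEs). Both rely on a change of measure with bounded density. The closest work, \citet{ll23}, uses a transport inequality instead. In all three papers the regret is of order $\sqrt K$, and the horizon affects only its coefficient. \citet{rz26} give regret bounds for mini-batch risk measures, and \citet{mt26} characterize the recursive OCEs that can be learned from a simulator. None of these results covers \eqref{eq:B}. We know of no earlier regret bound for DRMs under the supremum condition alone.

\paragraph{Techniques we borrow.}
Placing a bandit at the end of an unlikely path is due, in this context, to \citet{du23}. Our testing argument is standard \citep{dom21}. The doubling batches and the union bound over monotone sequences of sample counts come from \citet{zhang24}. The notion of surplus is from \citet{sj19}.

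Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:pf} outlines the upper bound, and Section~\ref{sec:con} concludes. Complete proofs are in Appendices~\ref{app:rm}--\ref{app:lb}.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $a_+=a\vee0$. The set of distributions on $[a,b]$ is $\sD([a,b])$. We identify a distribution with its distribution function $F$, and put $F^{-1}(y)=\inf\{x:F(x)\ge y\}$. The law of $V(s)$ for $s\sim P$ is written $(V,P)$. In the statements of theorems, $C$ and $c$ are positive universal constants.

\paragraph{Risk measures and Lipschitz continuity.}
A \emph{risk measure} is a real functional $\rho$ of bounded random variables that is law-invariant, monotone, and satisfies $\rho(0)=0$ and $\rho(X+v)=\rho(X)+v$ for $v\in\bR$. It therefore maps $\sD([a,b])$ into $[a,b]$. We use the distances
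\[
\norm{F-G}_\infty=\sup_x|F(x)-G(x)|,\qquad W_p(F,G)=\norm{F^{-1}-G^{-1}}_{L^p(0,1)} .
\]
Recall that $W_p(F,G)$ is the minimum of $\norm{X-Y}_p$ over couplings of $F$ and $G$, and that it is nondecreasing in $p$. On $\sD([0,M])$ we have $W_1(F,G)\le M\norm{F-G}_\infty$.

\paragraph{Episodic MDP with a DRM.}
The protocol is that of \citet{ll23}. There are $S\ge2$ states, $A\ge2$ actions, $H\ge3$ stages and $K\ge2$ episodes. The rewards $r_h(s,a)\in[0,1]$ are known and the transition kernels $P_h$ are unknown. Given risk measures $\rho_1,\dots,\rho_{H-1}$, a deterministic Markov policy $\pi$ has values
\[
Q_H^\pi=r_H,\qquad Q^\pi_h(s,a)=r_h(s,a)+\rho_h\big(V^\pi_{h+1},P_h(s,a)\big),\qquad V^\pi_h(s)=Q^\pi_h(s,\pi_h(s)).
\]
The optimal values $Q_h^*,V_h^*$ obey the same recursion with a maximum over actions. By induction, $0\le V_h^\pi\le V_h^*\le H-h+1$. The gaps are $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$, and $\Dm$ is the smallest positive one. If there is none, every policy is optimal, and we disregard this case.

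\paragraph{Regret.}
In episode $k$ the agent uses its past observations, and possibly internal randomness, to choose a policy $\pi^k$. It follows $\pi^k$ from an arbitrary initial state $s_1^k$. Its regret is
\[
\Reg(K)\triangleq\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\section{Algorithm}\label{sec:alg}
We keep only the supremum half of the Lipschitz assumption of \citet{ll23}.
\begin{assumption}\label{asp:inf}
For all $h\in[H-1]$ and $F,G\in\sD([0,H-h])$, $\ |\rho_h(F)-\rho_h(G)|\le L\norm{F-G}_\infty$.
\end{assumption}
Comparing point masses shows that $L\ge H-1$. For example, CVaR at level $\alpha$ satisfies the assumption with $L=H/\alpha$.

Algorithm~\ref{alg} is a batched and truncated form of their \texttt{UCBVI-DRM}. For each $(h,s,a)$, the observed next states are divided into consecutive batches, the $j$-th having size $n_j=2^{j-1}$. Let $\hat P_{h,j}(s,a)$ be the empirical distribution of the $j$-th batch. After $N$ visits, $\lfloor\log_2(N+1)\rfloor$ batches are complete, and the algorithm uses only the last of them. Throughout, $\iota\triangleq\log(2SAHK)$.

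\begin{algorithm}[ht]
\caption{\texttt{Batched UCBVI-DRM}}\label{alg}
\begin{algorithmic}[1]
\State Input: $(\rho_h)_{h\in[H-1]}$, $L$ and $K$
\For{$k=1:K$}
\State $Q_H^k\gets r_H$ and $V_H^k(\cdot)\gets\max_a r_H(\cdot,a)$
\For{$h=H-1:1$}
\For{each $(s,a)$}
\State $j\gets$ the number of complete batches of $(h,s,a)$
\State \textbf{if} $j=0$ \textbf{then} $Q_h^k(s,a)\gets r_h(s,a)+H-h$
\State \textbf{else} $Q_h^k(s,a)\gets r_h(s,a)+\min\big\{H-h,\ \rho_h(V^k_{h+1},\hat P_{h,j}(s,a))+L\sqrt{\iota/n_j}\big\}$
\EndFor
\State $V_h^k(\cdot)\gets\max_aQ_h^k(\cdot,a)$
\EndFor
\State Follow the greedy policy $\pi^k$ of $Q^k$ for one episode and record the transitions
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
Define
\[
\mu\triangleq\min\{S,H\},\qquad \es\triangleq\mu L\Big(\frac{SA}{K}\Big)^{1/H}.
\]

\subsection{Worst-case Regret Bounds}
\begin{theorem}[Worst-case upper bound]\label{thm:ub}
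Under Assumption~\ref{asp:inf}, Algorithm~\ref{alg} satisfies, on every MDP,
\[
\bE[\Reg(K)]\le CK\es\,\iota^{2/H}=C\,L\min\{S,H\}\,(SA\iota^2)^{1/H}K^{1-1/H}.
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lb}
Let $L\ge11H$. There are risk measures that satisfy Assumption~\ref{asp:inf}, depend only on $H$ and $L$, and have the following property. For all $S,A,K\ge2$ and every algorithm, some MDP gives
\[
\bE[\Reg(K)]\ge cK(\es\wedge1).
\]
\end{theorem}

\paragraph{Comparisons and Discussions.}
For $K\le SA(\mu L)^H$, every algorithm loses a constant per episode in the worst case. For all larger $K$, the two bounds agree up to $C\iota^{2/H}$, which is a universal constant when $H\ge\log\iota$. In particular, the minimax regret is linear in $S$ while $S\le H$, and grows only as $S^{1/H}$ afterwards.

The risk measures in Theorem~\ref{thm:lb} are $B_{L/11}$ at the first $H-2$ stages and an average of quantiles at the last. Using $B_{L/11}$ at every stage costs at most a factor $L^{1/H}$ (Remark~\ref{rem:homo}). Thus a single Loss VaR, applied recursively, already has regret exponent exactly $1-1/H$.

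The bound of \citet{ll23} contains products of the Wasserstein constants of successive stages. These constants are infinite for $B_\lambda$, and Theorem~\ref{thm:lb} shows that no other analysis or algorithm can restore their rate.

The difficulty lies entirely in reaching the relevant states. Under Assumption~\ref{asp:inf}, replacing $P$ by $\hat P$ changes every value by at most $HL\max_{h,s,a}\|\hat P_h(s,a)-P_h(s,a)\|_1$. A simulator therefore yields an $\epsilon$-optimal policy from order $\epsilon^{-2}$ samples. The proof of Theorem~\ref{thm:lb} applies equally to a policy announced after the last episode, so order $\epsilon^{-H}$ episodes are necessary without a simulator.

\subsection{Gap-dependent Regret Bounds}
\begin{theorem}[Gap-dependent upper bound]\label{thm:gub}
Under Assumption~\ref{asp:inf}, Algorithm~\ref{alg} satisfies, on every MDP,
\[
\bE[\Reg(K)]\le CK\es\Big(\frac{\es\,\iota}{\Dm}\Big)^{\frac2{H-2}}
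=C\Big(\frac{(\mu L)^HSA\iota^2}{\Dm^2}\Big)^{\frac1{H-2}}K^{1-\frac1{H-2}}.
\]
\end{theorem}

\begin{theorem}[Gap-dependent lower bound]\label{thm:glb}
Let $L\ge11H$ and $\es\le\Delta\le1$, and take the risk measures of Theorem~\ref{thm:lb}. For every algorithm, some MDP whose positive gaps all equal $\Delta$ gives
\[
\bE[\Reg(K)]\ge cK\es\Big(\frac{\es}{\Delta}\Big)^{\frac2{H-2}}.
\]
\end{theorem}

A constant gap thus removes exactly two stages from the exponent. For $H=3$ the regret is $\Delta^{-2}$ times a polylogarithm of $K$, in place of the usual $\Delta^{-1}$. For $H=4$ it is already of order $\sqrt K$, even when every positive gap equals one. As usual for minimax bounds, the hard MDP depends on $K$.

\citet{ll23} state a logarithmic bound under their two conditions. Their argument starts by equating the sub-optimality of a policy with its expected sum of gaps. That identity does not hold for general risk measures, and we do not use it.

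\subsection{Regret Bounds under Weaker Wasserstein Conditions}
Every risk measure is $1$-Lipschitz in $W_\infty$. The next assumption therefore interpolates between the setting of \citet{ll23}, at $p=1$, and the setting above, at $p=\infty$.
\begin{assumption}\label{asp:p}
For all $h\in[H-1]$ and $F,G\in\sD([0,H-h])$, $\ |\rho_h(F)-\rho_h(G)|\le L\,W_p(F,G)$.
\end{assumption}

\begin{theorem}[Exact exponent]\label{thm:p}
Let $1\le p<\infty$ and
\[
\gamma\triangleq\begin{cases}2,&p\le2,\\ p-(p-2)(1-1/p)^{H-2},&p>2.\end{cases}
\]
There are positive constants $C_{H,L}$ and $c_{H,L}$, depending only on $H$ and $L$, such that:
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{asp:inf} and~\ref{asp:p}, Algorithm~\ref{alg} has $\bE[\Reg(K)]\le C_{H,L}(SA\iota^2)^{1/\gamma}K^{1-1/\gamma}$ on every MDP.
\item[(ii)] If $L\ge11H$, there are risk measures satisfying both assumptions such that, for $K\ge SA$, every algorithm has $\bE[\Reg(K)]\ge c_{H,L}(SA)^{1/\gamma}K^{1-1/\gamma}$ on some MDP.
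\end{enumerate}
\end{theorem}

We have $\gamma>2$ exactly when $p>2$. Also $\gamma\to H$ as $p\to\infty$, and $\gamma\to p$ as $H\to\infty$ for $p\ge2$. The following proposition explains why these exponents have not been seen for CVaR or OCEs: for a risk measure with a consistent attitude to mean-preserving spreads, the supremum condition implies the $W_1$ condition.

\begin{proposition}\label{prop}
Suppose that $\rho(\bE[X\mid\mathcal G])\ge\rho(X)$ for all bounded $X$ and all $\sigma$-fields $\mathcal G$, or that the reverse inequality always holds. If $\rho$ is $L$-Lipschitz in $\norm{\cdot}_\infty$ on $\sD([0,2M])$, then it is $(L/M)$-Lipschitz in $W_1$ on $\sD([0,M])$.
\end{proposition}

\section{Proof Sketch of Theorems~\ref{thm:ub} and~\ref{thm:gub}}\label{sec:pf}
\paragraph{Step 1: optimism and surplus.}
Call $(\bar V,\pi)$ an \emph{optimistic pair} if $V_h^*\le\bar V_h\le H-h+1$ for all $h\in[H]$ and $\bar V_H=V_H^\pi$. Given an initial state $s_1$, define its surplus and total squared surplus by
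\begin{equation}\label{eq:surplus}
\xi_h(s)\triangleq\Big(\bar V_h(s)-r_h(s,\pi_h(s))-\rho_h\big(\bar V_{h+1},P_h(s,\pi_h(s))\big)\Big)_+,\qquad
\Xi\triangleq\sum_{h=1}^{H-1}\bE_\pi[\xi_h(s_h)^2],
\end{equation}
where $(s_h)$ is the trajectory of $\pi$. With high probability, every pair $(V^k,\pi^k)$ is optimistic. The corresponding quantities $\Xi_k$ satisfy $\bE\sum_k\Xi_k\le25L^2H^2SA\iota^2$.

\paragraph{Step 2: from surplus to sub-optimality.}
The following inequality takes the place of the usual linear regret decomposition. It does not depend on the algorithm.
\begin{lemma}\label{lem:key}
Let Assumption~\ref{asp:inf} hold, let $(\bar V,\pi)$ be an optimistic pair, and put $y=V_1^*(s_1)-V_1^\pi(s_1)$. Then
\begin{equation}\label{eq:key}
y^{H-2}\,(y\vee\Dm)^2\le4H^3e^{2H}(4\mu L)^{H-2}\,\Xi .
\end{equation}
If Assumption~\ref{asp:p} also holds, then $y^\gamma\le(4L)^{H^2}\,\Xi$.
\end{lemma}
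The idea is as follows. Suppose that the value gap at a state exceeds a threshold of order $y$, and that the surplus there is small. Then, with probability of order $y/(\mu L)$, the value gap at the next state exceeds a slightly lower threshold. The value gap vanishes at stage $H$, so a surplus of order $y/H$ must be met within $H-2$ transitions.

\paragraph{Step 3: summing over episodes.}
Summing \eqref{eq:key} bounds both $\sum_ky_k^H$ and $\Dm^2\sum_ky_k^{H-2}$ by $(C\mu L)^HSA\iota^2$ in expectation. Jensen's inequality then gives the two theorems.

\section{Conclusions}\label{sec:con}
Lipschitz continuity in the supremum distance is enough to learn a DRM online, but only at the rate $K^{1-1/H}$. Among Wasserstein conditions, order two is the weakest that guarantees $\sqrt K$. Between order two and order infinity the exponent varies continuously.

Three questions remain. We have not removed the factor $\iota^{2/H}$. The constants in Theorem~\ref{thm:p} are not matched in $H$ and $L$. Finally, our bounds are minimax over classes of risk measures, and we do not determine the exponent of each individual non-concave risk measure.

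\appendix

\section{Risk Measures}\label{app:rm}
\subsection{Definitions}
\paragraph{Mean plus upper semideviation.}
For $p\in[1,\infty]$, let $\sigma_p(Y)\triangleq\bE Y+\norm{(Y-\bE Y)_+}_p$ \citep{fischer03}. By the triangle inequality, $v\mapsto v+\norm{(Y-v)_+}_p$ is nondecreasing and $1$-Lipschitz. It follows that $\sigma_p$ is monotone, hence a risk measure, and that
\begin{equation}\label{eq:sig}
|\sigma_p(Y)-\sigma_p(Y')|\le2\norm{Y-Y'}_p .
\end{equation}

\paragraph{Trimmed semideviation and Loss VaR.}
Let $U$ be uniform on $(0,1)$. For $\lambda>0$ define
\[
B_{p,\lambda}(F)\triangleq\inf_{0<u\le1}\big\{\sigma_p\big(F^{-1}(uU)\big)-\lambda\log u\big\}.
\]
In words, the best outcomes may be discarded at a logarithmic price. Monotonicity, translation invariance and normalization are inherited from $\sigma_p$, so $B_{p,\lambda}$ is a risk measure. For $p=\infty$, $\sigma_p$ is the essential supremum and $\sigma_\infty(F^{-1}(uU))=F^{-1}(u)$. Since $F^{-1}(u)\le x$ if and only if $u\le F(x)$, the measure $B_{\infty,\lambda}$ is the $B_\lambda$ of \eqref{eq:B}.

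\paragraph{Range VaR.}
For $\lambda\ge3$, let $R_\lambda(F)\triangleq\lambda\int_{1/2-1/\lambda}^{1/2}F^{-1}(y)\,dy$ \citep{cds10}. This risk measure is $\lambda$-Lipschitz in $W_1$. Hence it is $\lambda$-Lipschitz in every $W_p$, and in $\norm{\cdot}_\infty$ on $\sD([0,1])$. Directly from the definition,
\begin{equation}\label{eq:R}
R_\lambda\big(\Ber(\tfrac12+\tfrac g\lambda)\big)=g\qquad(0\le g\le1).
\end{equation}

\subsection{Lipschitz Properties and Two-point Distributions}
\begin{lemma}\label{lem:lip}
Let $p\in[1,\infty]$ and $M\le\lambda$. On $\sD([0,M])$, the risk measure $B_{p,\lambda}$ is $2e$-Lipschitz in $W_p$ and $11\lambda$-Lipschitz in $\norm{\cdot}_\infty$.
\end{lemma}
\begin{proof}
The objective defining $B_{p,\lambda}$ is at most $M\le\lambda$ at $u=1$, and it exceeds $\lambda$ for $u<1/e$. So the infimum can be restricted to $u\ge1/e$. For such $u$ we have $\|F^{-1}(uU)-G^{-1}(uU)\|_p\le e\,W_p(F,G)$, and \eqref{eq:sig} gives the first claim.

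Let $\eta=\norm{F-G}_\infty$. If $\eta>1/(2e)$, the two risk values differ by at most $M\le2e\lambda\eta$. Otherwise fix $u\ge1/e$ and set
\[
Y=F^{-1}(uU),\qquad Y'=G^{-1}((u-\eta)U),\qquad\kappa=\frac u{u-\eta}\le1+2e\eta .
\]
We have $G^{-1}(y)\le F^{-1}(y+\eta)$ for $0<y\le 1-\eta$. Hence $\bE\psi(Y')\le\kappa\,\bE\psi(Y)$ for every nonnegative nondecreasing $\psi$ on $[0,M]$. In particular, $\bE Y'\le\kappa\bE Y$ and $\norm{(Y'-\bE Y)_+}_p\le\kappa\norm{(Y-\bE Y)_+}_p$, the case $p=\infty$ following by a limit. Therefore
\[
\sigma_p(Y')\le\kappa\bE Y+\norm{(Y'-\kappa\bE Y)_+}_p\le\kappa\,\sigma_p(Y)\le\sigma_p(Y)+(\kappa-1)M .
\]
The objective for $G$ at $u-\eta$ thus exceeds the objective for $F$ at $u$ by at most $(\kappa-1)M+\lambda\log\kappa\le4e\lambda\eta\le11\lambda\eta$. Take the infimum over $u$, and then exchange $F$ and $G$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $d\ge0$ and $0\le q<1$. Then $B_\lambda(d\cdot\Ber(q))=\min\{d,-\lambda\log(1-q)\}$. For $p<\infty$,
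\[
B_{p,\lambda}(d\cdot\Ber(q))=\min\{d\,\phi(q),\,-\lambda\log(1-q)\},\qquad\phi(q)\triangleq q+(1-q)q^{1/p}\in[q^{1/p},1].
\]
\end{lemma}
\begin{proof}
The first formula is immediate from \eqref{eq:B}. For the second, note that $F^{-1}(uU)=0$ when $u\le1-q$, so we may assume $u\ge1-q$. Then $F^{-1}(uU)\sim d\cdot\Ber(z)$ with $z=1-(1-q)/u\in[0,q]$. The objective equals
\[
d\,\phi(z)+\lambda\log(1-z)-\lambda\log(1-q).
\]
This is concave in $z$, because $\phi(z)=z+z^{1/p}-z^{1+1/p}$. Its minimum is therefore attained at $z=0$ or $z=q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By translation invariance, $\rho$ is also $L$-Lipschitz on $\sD([-M,M])$. First let $0\le X\le X'\le M$. Given $(X,X')$, let $I$ be Bernoulli with mean $(X'-X)/M$. Then $\bE[X'-MI\mid X,X']=X$ and $\bE[X+MI\mid X,X']=X'$. The two alternative hypotheses give, respectively,
\[
\rho(X)\ge\rho(X'-MI)\ge\rho(X')-L\,\bE I,\qquad
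\rho(X')\le\rho(X+MI)\le\rho(X)+L\,\bE I .
\]
In both cases $\rho(X')-\rho(X)\le(L/M)\bE[X'-X]$. For general $X,X'$ with values in $[0,M]$, it follows that $\rho(X')-\rho(X)\le\rho(X')-\rho(X\wedge X')\le(L/M)\bE|X'-X|$. Choose an optimal coupling.
\end{proof}

\section{Proofs of Regret Upper Bounds}\label{app:ub}
\subsection{Proof of Lemma~\ref{lem:key}}
\paragraph{Step 1: one transition.}
\begin{lemma}\label{lem:trunc}
Let $0\le X\le X'\le H-h$ be random variables, and let $D=X'-X$ and $z\ge0$. Under Assumption~\ref{asp:inf},
\[
\rho_h(X')-\rho_h(X)\le z+L\,\bP(D>z).
\]
If Assumption~\ref{asp:p} also holds, the first term $z$ may be replaced by $L\norm{D\wedge z}_p$.
\end{lemma}
\begin{proof}
Let $X''=X+(D\wedge z)$, which lies between $X$ and $X'$. It equals $X'$ outside $\{D>z\}$, so the two distribution functions differ by at most $\bP(D>z)$. Hence $\rho_h(X')-\rho_h(X'')\le L\,\bP(D>z)$. Moreover, $\rho_h(X'')\le\rho_h(X+z)=\rho_h(X)+z$. Under Assumption~\ref{asp:p} we also have $\rho_h(X'')-\rho_h(X)\le L\norm{D\wedge z}_p$.
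\end{proof}

\paragraph{Step 2: propagation of thresholds.}
\begin{lemma}\label{lem:prop}
Let $(s_h)$ be a Markov chain on the $S$ states, and write $\bP_{h,s}$ for its law when started from $s$ at stage $h$. Let $u_h,\xi_h$ be nonnegative functions of the state, with $u_H=0$ and
\begin{equation}\label{eq:rec}
u_h(s)\le\xi_h(s)+z+L\,\bP_{h,s}\big(u_{h+1}(s_{h+1})>z\big)\qquad\text{for all }h<H,\ s,\ z\ge0.
\end{equation}
Then, for all $j<H$, all $s$ and all $x>0$,
\[
\bI\{u_j(s)\ge x\}\le e^H\sum_{h=j}^{H-1}\Big(\frac{4\mu L}x\Big)^{h-j}\,\bP_{j,s}\Big(\xi_h(s_h)>\frac x{2H}\Big).
\]
\end{lemma}
\begin{proof}
Put $\theta=x/(2H)$. We construct positive numbers $t_j,\dots,t_H$, with $t_j\le x$, and positive numbers $d_{j+1},\dots,d_H$ such that, for $j\le h<H$ and every state $s'$,
\begin{gather}
\bI\{u_h(s')\ge t_h\}\le\bI\{\xi_h(s')>\theta\}+\frac L{d_{h+1}}\bP_{h,s'}\big(u_{h+1}(s_{h+1})\ge t_{h+1}\big),\label{eq:a}\\
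\prod_{i=j+1}^h\frac L{d_i}\le e^H\Big(\frac{4\mu L}x\Big)^{h-j}.\label{eq:b}
\end{gather}
The lemma then follows by iterating \eqref{eq:a}, since $u_H=0<t_H$.

\emph{Case $H\le S$.} Take $t_h=x-2(h-j)\theta>0$ and $d_h=\theta$. Suppose $u_h(s')\ge t_h$ and $\xi_h(s')\le\theta$. Then \eqref{eq:rec} with $z=t_{h+1}$ gives $L\,\bP_{h,s'}(u_{h+1}(s_{h+1})>t_{h+1})\ge\theta$, which proves \eqref{eq:a}. Inequality \eqref{eq:b} holds because $L/\theta=2\mu L/x$.

\emph{Case $S<H$.} For $\tau\in[x/2,x]$ take $t_h=\tau-(h-j)\theta>0$. Let $\mathcal V_h$ consist of $0$ and the values of $u_h$, so that $|\mathcal V_h|\le S+1$. Let $z_h$ be the largest element of $\mathcal V_h$ strictly below $t_h$, and put $d_h=t_h-z_h$. Then $\{u_h>z_h\}=\{u_h\ge t_h\}$. Suppose $u_h(s')\ge t_h$ and $\xi_h(s')\le\theta$. Then \eqref{eq:rec} with $z=z_{h+1}$ gives $L\,\bP_{h,s'}(u_{h+1}(s_{h+1})\ge t_{h+1})\ge d_{h+1}$. So \eqref{eq:a} holds for every $\tau$.

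Now draw $\tau$ uniformly from $[x/2,x]$. The event $d_h\le v$ requires $t_h$ to lie in one of at most $S+1$ intervals of length $v$. Its probability is thus at most $2(S+1)v/x\le4Sv/x$. Hence $\ell_h\triangleq\big(\log\frac x{4Sd_h}\big)_+$ satisfies $\bP(\ell_h>v)\le e^{-v}$ for $v\ge0$, and $\bE\ell_h\le1$. Some $\tau$ therefore has $\sum_{h=j+1}^H\ell_h\le H$. Since $L/d_h\le e^{\ell_h}\,4SL/x$, this $\tau$ satisfies \eqref{eq:b}.
\end{proof}

\paragraph{Step 3: proof of \eqref{eq:key}.}
We may assume $y>0$. Let $(s_h)$ be the chain induced by $\pi$, and put $u_h=\bar V_h-V_h^\pi$ and $v_h=V_h^*-V_h^\pi$. Then $u_h\ge v_h\ge0$ and $u_H=v_H=0$. By Lemma~\ref{lem:trunc}, $u$ satisfies \eqref{eq:rec} with the surplus \eqref{eq:surplus}. Likewise, $v$ satisfies \eqref{eq:rec} with $\Delta_h(s,\pi_h(s))$ in place of $\xi_h(s)$. Let $\Gamma=4\mu L/y$. We have $\Gamma\ge1$, since $y\le H\le2L$.

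Suppose $y\ge\Dm$. Apply Lemma~\ref{lem:prop} to $u$ with $j=1$ and $x=y$. Markov's inequality gives
\[
1\le e^H\Gamma^{H-2}(2H/y)^2\,\Xi,
\]
which implies \eqref{eq:key}.

Suppose $y<\Dm$. Apply Lemma~\ref{lem:prop} to $v$ with $j=1$ and $x=y$. Since $u_j(s)\ge v_j(s)\ge\Delta_j(s,\pi_j(s))$, a positive gap at $(j,s)$ forces $u_j(s)\ge\Dm$. Hence
\[
1\le e^H\sum_{j=1}^{H-1}\Gamma^{j-1}\,\bP_\pi\big(u_j(s_j)\ge\Dm\big).
\]
Next apply Lemma~\ref{lem:prop} to $u$ from each stage $j$, with $x=\Dm$. As $4\mu L/\Dm\le\Gamma$, we obtain
\[
1\le e^{2H}\sum_{j=1}^{H-1}\sum_{h=j}^{H-1}\Gamma^{h-1}\,\bP_\pi\Big(\xi_h(s_h)>\frac{\Dm}{2H}\Big)
\le He^{2H}\Gamma^{H-2}\Big(\frac{2H}{\Dm}\Big)^2\Xi .
\]
This is \eqref{eq:key}.

\paragraph{Step 4: the bound under Assumption~\ref{asp:p}.}
Assumption~\ref{asp:p} for $p<2$ implies the same assumption for $p=2$, so let $p\ge2$. Define $\gamma_{H-1}=2$ and $\gamma_h=1+(1-1/p)\gamma_{h+1}$. Then $2\le\gamma_h\le p\wedge H$ and $\gamma_1=\gamma$.

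Fix $h\le H-2$ and $s$, and let $b=\bE_{h,s}[u_{h+1}(s_{h+1})^{\gamma_{h+1}}]$. For $z>0$, Lemma~\ref{lem:trunc} and Markov's inequality give
\[
u_h(s)\le\xi_h(s)+L\big(z^{p-\gamma_{h+1}}b\big)^{1/p}+L\,b\,z^{-\gamma_{h+1}} .
\]
At $z=b^{(1-1/p)/\gamma_h}$, each of the last two terms equals $Lb^{1/\gamma_h}$. If $b=0$, both vanish for any $z>0$. Since $\xi_h\le H\le2L$,
\[
u_h(s)^{\gamma_h}\le2^{\gamma_h}\big(\xi_h(s)^{\gamma_h}+(2L)^{\gamma_h}b\big)\le(4L)^H\big(\xi_h(s)^2+b\big).
\]
Iterate this inequality and use $u_{H-1}\le\xi_{H-1}$. The result is $y^\gamma\le u_1(s_1)^\gamma\le(4L)^{H^2}\Xi$. \qed

\subsection{Proofs of Theorems~\ref{thm:ub}, \ref{thm:gub} and~\ref{thm:p}(i)}
\begin{fact}[DKW inequality, \citealp{massart90}]\label{fct:dkw}
If $\hat F_n$ is the empirical distribution function of $n$ independent samples from any distribution $F$ on $\bR$, then $\bP(n\|\hat F_n-F\|_\infty^2>z)\le2e^{-2z}$ for all $z>0$.
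\end{fact}
Generate in advance, independently for each $(h,s,a)$, an i.i.d.\ sequence from $P_h(s,a)$, and reveal its $t$-th entry at the $t$-th visit. This does not change the law of the interaction, and it defines all the $\hat P_{h,j}$. Only batches $j\le J\triangleq\lfloor\log_2K\rfloor$ are ever used. Let $N=(H-1)SAJ$ be the number of these batches, and note that $N\le SAHK$.

\paragraph{Step 1: optimism.}
Let $\cE$ be the event that, for all $h<H$, $s$, $a$ and $j\in[J]$,
\[
\big\|(V^*_{h+1},\hat P_{h,j}(s,a))-(V^*_{h+1},P_h(s,a))\big\|_\infty\le\sqrt{\iota/n_j}.
\]
By Fact~\ref{fct:dkw}, $\bP(\cE^c)\le2Ne^{-2\iota}\le1/(HK)$. On $\cE$, if $V^k_{h+1}\ge V^*_{h+1}$, then monotonicity and Assumption~\ref{asp:inf} give
\[
\rho_h(V^k_{h+1},\hat P_{h,j}(s,a))+L\sqrt{\iota/n_j}\ge\rho_h(V^*_{h+1},P_h(s,a)).
\]
The right side is also at most $H-h$, so $Q_h^k\ge Q_h^*$. By induction, every $(V^k,\pi^k)$ is an optimistic pair on $\cE$.

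\paragraph{Step 2: total squared surplus.}
Define $\xi_h^k$ and $\Xi_k$ by \eqref{eq:surplus} for $(V^k,\pi^k)$ and $s_1^k$, whether or not $\cE$ holds.
\begin{lemma}\label{lem:surplus}
$\bE\sum_{k=1}^K\Xi_k\le25L^2H^2SA\iota^2$.
\end{lemma}
\begin{proof}
We adapt the profile argument of \citet{zhang24}. The quantity $\Xi_k$ is the conditional expectation of $\sum_h\xi^k_h(s^k_h)^2$ given the observations up to $s^k_1$. It therefore suffices to bound $\bE\sum_k\xi_h^k(s_h^k)^2$ for a fixed $h$.

A \emph{profile} is a vector $\nu\in\{0,\dots,J\}^{(H-1)SA}$ that lists the numbers of complete batches. Let $V^\nu_{h+1}$ be the function that the algorithm computes from profile $\nu$. For fixed $\nu$, it depends only on the samples of stages after $h$. For $j\in[J]$ put
\[
Z_{s,a,j}(\nu)=n_j\big\|(V^\nu_{h+1},\hat P_{h,j}(s,a))-(V^\nu_{h+1},P_h(s,a))\big\|_\infty^2 .
\]
Let $\nu^k$ be the profile at the start of episode $k$. Suppose this episode visits $(h,s,a)$ when $j$ batches of that triple are complete. If $j=0$, then $\xi_h^k(s)\le H-h\le L$, and this happens at most once for each $(s,a)$. If $j\ge1$, Assumption~\ref{asp:inf} gives
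\[
\xi_h^k(s)^2\le2L^2\big(\iota+Z_{s,a,j}(\nu^k)\big)/n_j,
\]
and this happens at most $2n_j$ times for each $(s,a,j)$.

The profiles $\nu^1,\nu^2,\dots$ are coordinatewise nondecreasing. Let $\Omega$ be the set of maps $\omega$ from triples $(s,a,j)$ to profiles whose image is a chain in the coordinatewise order. Choosing for each triple the profile $\nu^k$ with the largest $Z_{s,a,j}(\nu^k)$ gives
\begin{equation}\label{eq:sum}
\sum_k\xi_h^k(s_h^k)^2\le L^2\Big(SA+4SAJ\iota+4\max_{\omega\in\Omega}\sum_{s,a,j}Z_{s,a,j}(\omega(s,a,j))\Big).
\end{equation}
Every chain lies in a maximal chain. A maximal chain has $N+1$ elements and is determined by the order of its $N$ unit increments. Hence $|\Omega|\le N^N(N+1)^{SAJ}\le(N+1)^{2N}$.

Fix $\omega$ and condition on the samples of stages after $h$. The summands in \eqref{eq:sum} then depend on disjoint batches, so they are independent. By Fact~\ref{fct:dkw}, each summand $Z$ has $\bE e^Z\le1+\int_0^\infty2e^{-z}dz=3$. By Jensen's inequality, the expected maximum in \eqref{eq:sum} is at most $\log(|\Omega|\,3^{SAJ})\le3N\iota$. The expectation of \eqref{eq:sum} is thus at most $17L^2N\iota$. Sum over $h$ and use $N\le HSA\iota/\log2$.
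\end{proof}

\paragraph{Step 3: conclusion.}
Let $y_k=\bI\{\cE\}\,(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k))$. For any $n\ge1$, Step~1 and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\bE[\Reg(K)]\le1+K\Big(\frac1K\,\bE\sum_ky_k^n\Big)^{1/n}.
\end{equation}
By Lemmas~\ref{lem:key} and~\ref{lem:surplus}, there is a universal $C_0\ge1$ such that
\[
\bE\sum_ky_k^{H-2}(y_k\vee\Dm)^2\le100H^5e^{2H}(4\mu L)^{H-2}L^2SA\iota^2\le K(C_0\es)^H\iota^2 .
\]
Taking $n=H$ in \eqref{eq:jensen} proves Theorem~\ref{thm:ub}. Taking $n=H-2$ proves Theorem~\ref{thm:gub}, since $C_0^{H/(H-2)}\le C_0^3$. Taking $n=\gamma$ and using the last claim of Lemma~\ref{lem:key} proves Theorem~\ref{thm:p}(i). In each case the stated rate is at least one, because $\Dm\le H\le\mu L$, and so it absorbs the additive term in \eqref{eq:jensen}. \qed

\begin{remark}
Lemma~\ref{lem:key} also applies to the algorithm \texttt{OVI-DRM} of \citet{ll23}, run with failure probability $1/(HK)$. When its confidence sets are valid, it produces optimistic pairs whose surplus after $n$ visits is $\mathcal O(L\sqrt{S\iota/(n\vee1)})$. The squares of these bounds sum to $\mathcal O(L^2HS^2A\iota^2)$. That algorithm therefore satisfies Theorem~\ref{thm:ub} with one extra factor $S^{1/H}$.
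\end{remark}

\section{Proofs of Regret Lower Bounds}\label{app:lb}
Throughout, $\lambda=L/11\ge H$, $m=S-1$ and $\rho_{H-1}=R_\lambda$. For $h\le H-2$, $\rho_h$ will be $B_\lambda$, $B_{p,\lambda}$ or the mean. By Appendix~\ref{app:rm}, these choices all satisfy Assumption~\ref{asp:inf}, and the last two also satisfy Assumption~\ref{asp:p}.

\subsection{A Common Family of Instances}
The states are $0,1,\dots,m$, and every episode starts in state $m$. State $0$ is absorbing. The only nonzero rewards are $r_H(1,a)=1$ for all $a$. Fix $g\in(0,1]$. An instance is indexed by $a^*=(a_1^*,\dots,a_m^*)\in[A]^m$. At stage $H-1$, action $a$ in state $i\in[m]$ leads to state $1$ with probability
\[
\frac12+\frac g\lambda\,\bI\{a=a_i^*\},
\]
and to state $0$ otherwise. By \eqref{eq:R}, $Q^*_{H-1}(i,a)=g\,\bI\{a=a_i^*\}$.

The first $H-2$ transitions are specified below. They depend neither on the actions nor on $a^*$, so every positive gap equals $g$. They lead to each state $i\in[m]$ at stage $H-1$ with the same probability, which we denote by $w/m$. Let $f(\pi)$ be the fraction of states $i\in[m]$ with $\pi_{H-1}(i)=a_i^*$.

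\begin{lemma}\label{lem:test}
Suppose that, for all $a^*$ and $\pi$,
\begin{equation}\label{eq:cond}
V_1^*(m)-V_1^\pi(m)\ge(1-f(\pi))\,\epsilon,\qquad\text{and that}\qquad w\Big(\frac g\lambda\Big)^2\le\frac{SA}{64K}.
\end{equation}
Then every algorithm has $\bE[\Reg(K)]\ge K\epsilon/4$ for some $a^*$.
\end{lemma}
\begin{proof}
Fix $i\in[m]$ and all coordinates of $a^*$ other than the $i$-th. Let $\bP_a$ be the law of the interaction when $a_i^*=a$. Let $\bP_0$ be its law when all actions in state $i$ at stage $H-1$ have success probability $1/2$. Since $g/\lambda\le1/3$,
\[
\mathrm{KL}\big(\Ber(\tfrac12),\Ber(\tfrac12+\tfrac g\lambda)\big)=-\tfrac12\log(1-4g^2/\lambda^2)\le4g^2/\lambda^2 .
\]
The expected number of visits to $i$ at stage $H-1$ is $Kw/m$. The chain rule for relative entropy and $S\le2m$ give
\[
\sum_{a}\mathrm{KL}(\bP_0,\bP_a)\le\frac{4Kwg^2}{m\lambda^2}\le\frac A8 .
\]
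By the inequalities of Pinsker and Jensen, for every $k$,
\[
\frac1A\sum_a\bP_a\big(\pi^k_{H-1}(i)=a\big)\le\frac1A+\Big(\frac1{2A}\sum_a\mathrm{KL}(\bP_0,\bP_a)\Big)^{1/2}\le\frac34 .
\]
Average over $i$ and over the other coordinates. For uniformly random $a^*$ we get $\bE f(\pi^k)\le3/4$, and so the average regret is at least $K\epsilon/4$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:glb}}
\paragraph{Step 1: the ladder.}
Take $\rho_h=B_\lambda$ for $h\le H-2$. Let $0<\epsilon\le g$, $\eta=\epsilon/(m\lambda)$ and $q=1-e^{-\epsilon/\lambda}$. At each stage $h\le H-3$, state $j\in[m]$ moves to a state in $\{0,\dots,j\}$ according to
\[
\bP(s_{h+1}\le i\mid s_h=j)=e^{-(j-i)\eta},\qquad i=0,\dots,j .
\]
At stage $H-2$, each nonzero state moves with probability $q$ to a uniformly random state of $[m]$, and otherwise to $0$.

\paragraph{Step 2: the values.}
Fix $\pi$ and write $f=f(\pi)$. From any nonzero state at stage $H-2$, the next value has law $g\cdot\Ber(fq)$. By Lemma~\ref{lem:two} and the convexity of $z\mapsto-\log(1-z)$,
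\[
V^\pi_{H-2}(j)=\min\{g,-\lambda\log(1-fq)\}\le f\epsilon\qquad(j\in[m]),
\]
with equality when $f=1$. State $0$ has value $0$, and no earlier stage has a reward. Hence $V_1^\pi(m)\le f\epsilon$.

We claim that $V_h^*(j)\ge j\epsilon/m=j\lambda\eta$ for all $h\le H-2$ and all $j$. This holds at $h=H-2$. If it holds at $h+1$, then monotonicity and \eqref{eq:B} give
\[
V_h^*(j)\ge\min_{0\le i\le j}\big\{i\lambda\eta-\lambda\log e^{-(j-i)\eta}\big\}=j\lambda\eta .
\]
Thus $V_1^*(m)\ge\epsilon$, and the first condition in \eqref{eq:cond} holds.

\paragraph{Step 3: the probability of reaching a decision.}
Let $n=H-3$, and suppose first that $n\ge1$. A path that avoids $0$ during the first $n$ transitions is a nonincreasing sequence of length $n$ in $[m]$. There are $\binom{n+m-1}n$ such sequences. Each transition to a given nonzero state has probability at most $1-e^{-\eta}\le\eta$. Since $n\wedge m\ge\mu/4$, the probability of avoiding $0$ is at most
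\[
\Big(\frac{e(n+m)}n\Big)^n\eta^n=\Big(e\Big(\frac1m+\frac1n\Big)\frac\epsilon\lambda\Big)^n\le\Big(\frac{8e\epsilon}{\mu\lambda}\Big)^n .
\]
The last bound also holds for $n=0$. As $q\le\epsilon/\lambda$, we obtain
\begin{equation}\label{eq:w}
w\le(8e/\mu)^{H-3}(\epsilon/\lambda)^{H-2}.
\end{equation}

\paragraph{Step 4: the parameters.}
Put $\bar\epsilon=(\es\wedge1)/720$. For Theorem~\ref{thm:lb}, take $\epsilon=g=\bar\epsilon$. For Theorem~\ref{thm:glb}, take $g=\Delta$ and $\epsilon=\bar\epsilon\,(\bar\epsilon/\Delta)^{2/(H-2)}$. In both cases $\epsilon\le g\le1$ and $\epsilon^{H-2}g^2=\bar\epsilon^H$. By \eqref{eq:w},
\[
w\Big(\frac g\lambda\Big)^2\le\Big(\frac{8e}\mu\Big)^{H-3}\Big(\frac{11\mu}{720}\Big)^H\frac{SA}K
=\frac{\mu^3}{(8e)^3}\Big(\frac{88e}{720}\Big)^H\frac{SA}K\le\frac{SA}{64K},
\]
where we used $88e/720\le1/3$ and $\mu^3\le H^3\le3^H$. Lemma~\ref{lem:test} now gives both theorems, with $c=720^{-3}/4$. \qed

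\begin{remark}[The same risk measure at every stage]\label{rem:homo}
Let $\rho_{H-1}=B_\lambda$ as well, and let $g\le1/2$. Replace the two success probabilities at stage $H-1$ by $q_0=1-e^{-1/(2\lambda)}$ and $q_1=1-e^{-(1/2+g)/\lambda}$. At that stage, give state $0$ the success probability $q_0$ too. By Lemma~\ref{lem:two} and translation invariance, all values at stages up to $H-1$ increase by exactly $1/2$. Moreover,
\[
\mathrm{KL}(\Ber(q_0),\Ber(q_1))\le\frac{(q_1-q_0)^2}{q_1(1-q_1)}\le\frac{4eg^2}\lambda\le L\cdot\frac{4g^2}{\lambda^2}.
\]
The proof therefore goes through with $\es$ replaced by $\es L^{-1/H}$, and with $\Delta\le1/2$ in Theorem~\ref{thm:glb}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:p}(ii)}
Here, at each stage $h\le H-2$, every nonzero state moves with probability $q_h$ to a uniformly random state of $[m]$, and otherwise to $0$. Thus $w=\prod_{h=1}^{H-2}q_h$.

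For $p\le2$, let $\rho_1,\dots,\rho_{H-2}$ be the mean, and take $q_h=1$ and $\epsilon=g=\frac18\sqrt{SA/K}$. Then $V_1^\pi(m)=f(\pi)g$, so \eqref{eq:cond} holds and Lemma~\ref{lem:test} gives the claim. From now on let $p>2$ and $\rho_h=B_{p,\lambda}$ for $h\le H-2$.

\paragraph{Step 1: the parameters.}
Put $\beta=1-1/p\in(1/2,1)$ and $t=(2\lambda)^{-2^H}(SA/K)^{1/\gamma}$. Define
\[
\epsilon=\epsilon_1=2\lambda t,\qquad q_h=1-e^{-\epsilon_h/\lambda},\qquad\epsilon_{h+1}=\frac{\epsilon_h}{\phi(q_h)}\quad(h\le H-2),\qquad g=\epsilon_{H-1}.
\]
We claim that $\epsilon_h\le2\lambda t^{\beta^{h-1}}\le1$ for all $h\le H-1$. The second inequality follows from the choice of $t$, since $K\ge SA$ and $\beta^{h-1}\ge2^{-H}$. The first holds at $h=1$. If it holds at $h$, then $\epsilon_h\le1$, and so $\epsilon_h/(2\lambda)\le q_h\le\epsilon_h/\lambda$. Using $\phi(q_h)\ge q_h^{1/p}$, we get $\epsilon_{h+1}/(2\lambda)\le(\epsilon_h/(2\lambda))^\beta$, which proves the claim.

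In particular, $g\le1$ and $q_h\le2t^{\beta^{h-1}}$. Since $\sum_{h=1}^{H-2}\beta^{h-1}+2\beta^{H-2}=\gamma$ and $2\lambda\ge6$,
\[
w(g/\lambda)^2\le2^Ht^\gamma\le2^H6^{-2^{H+1}}\frac{SA}K\le\frac{SA}{64K}.
\]

\paragraph{Step 2: the values.}
Write $f=f(\pi)$. At a stage $h\le H-2$, all nonzero states have the same value under $\pi$; call it $x_h$. By Lemma~\ref{lem:two},
\[
x_{H-2}=\min\{g\,\phi(fq_{H-2}),-\lambda\log(1-fq_{H-2})\},\qquad x_h=\min\{x_{h+1}\phi(q_h),\epsilon_h\}\quad(h\le H-3).
\]
By convexity, $x_{H-2}\le f\epsilon_{H-2}$, with equality when $f=1$. Since $\epsilon_{h+1}\phi(q_h)=\epsilon_h$, induction gives $x_h\le f\epsilon_h$ for all $h$, again with equality when $f=1$. Hence \eqref{eq:cond} holds. By Lemma~\ref{lem:test}, the expected regret on some instance is at least $K\lambda t/2=c_{H,L}(SA)^{1/\gamma}K^{1-1/\gamma}$. \qed

\end{document}
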